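\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}

\def\bE{\mathbb{E}}
\def\bR{\mathbb{R}}
\def\cW{\mathcal{W}}
\def\Fb{\bar F}

\begin{document}

\title{Sharp Threshold Structure in Cash-Flow Based Inventory Management\\ under Increasing Failure Rate Demand}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Katehakis, Melamed and Shi showed that a firm which borrows and deposits at different rates should order according to two thresholds, each an implicit function of its net worth. We determine how these functions can vary. The model has lost sales, independent and possibly non-stationary demand, and no speculative motive for holding stock. In every period whose demand has an increasing failure rate (IFR), both thresholds obey explicit upper and lower slope bounds. If, in addition, the compounded interest spread of the later periods does not exceed an explicit critical value, then two \emph{constants} separate the borrowing, self-financing and deposit regimes. The slope bounds and the critical value are best possible for all current costs, when the later periods are arbitrary subject to their spread. If leftover stock has nonnegative net value and the spread is unrestricted, we characterize the optimal stock targets under IFR demand up to uniform approximation on compact intervals: they are the functions for which the next net worth is nondecreasing in the present one, both when all stock is sold and when none is. Among continuous demand laws, the IFR laws are exactly those that guarantee the first of these two monotonicity properties. Sufficient conditions for constant regime boundaries are also given for densities of bounded variation and for concave financing schedules.
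\end{abstract}

\section{Introduction}

A small firm that buys stock makes a financing decision at the same time. It may take a loan, spend exactly the cash it holds, or leave part of that cash in the bank. One expects the choice to follow the firm's means, so that a poor firm borrows, a rich firm deposits, and a firm in between does neither. Such a rule is described by two numbers per period, and it is optimal when the horizon is a single period.

For longer horizons, the main theorem of \citet[Theorem 3 and Corollary 2]{KMS} gives an optimal $(\alpha_n,\beta_n)$ policy. A firm with net worth $\xi$, measured in product units, orders up to $\alpha_n(\xi)$ if $\xi<\alpha_n(\xi)$, orders up to $\beta_n(\xi)$ if $\xi\ge\beta_n(\xi)$, and otherwise spends its cash. The thresholds solve implicit equations, and they depend on the very quantity with which they are compared. The theorem therefore leaves open how fast they can move, whether the loan shrinks as the firm gets richer, and whether the three regimes are intervals. The last property can fail: in \S\ref{Sec:num} we give a two-period example with i.i.d.\ demand in which the firm borrows at net worths $4.5$ and $9$ but not at $6.5$.

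We answer these questions for any period whose demand has an increasing failure rate (IFR), assuming that there is no speculative motive for holding stock. The demand laws of the other periods are arbitrary. The future enters our bounds through one number, the compounded spread $\kappa_n$ between later loan and deposit rates. The contributions are as follows.
\begin{enumerate}
\item[a)] We prove closed-form upper and lower bounds on the slopes of $\alpha_n$ and $\beta_n$. They stay finite however long the horizon is; cf.\ Theorem \ref{Thm:main}.
\item[b)] We find a critical spread $\kappa_n^*$, depending only on the cost data of period $n$. If $\kappa_n\le\kappa_n^*$, the optimal bank balance is nondecreasing in net worth and the regimes are separated by two state-independent constants; cf.\ Theorem \ref{Thm:main}.
\item[c)] Given only the current costs and the spread, neither the slope bounds nor $\kappa_n^*$ can be improved. For every continuous law that is not IFR, the lower slope bound fails in some system; cf.\ Theorems \ref{Thm:sharp} and \ref{Thm:IFR}.
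\item[d)] When leftover stock has nonnegative net value and the spread is unrestricted, two monotonicity conditions describe all optimal stock targets under IFR demand, up to uniform approximation on compact intervals; cf.\ Theorem \ref{Thm:all}.
\end{enumerate}

Section \ref{Sec:lit} discusses earlier work and Section \ref{Sec:model} sets up the model. Section \ref{Sec:single} treats one period with a general continuation value, and Section \ref{Sec:multi} gives the main theorem. Section \ref{Sec:sharp} contains the converse results. Numerical examples, extensions and conclusions follow in Sections \ref{Sec:num}--\ref{Sec:concl}. The appendix contains the proofs.

\section{Literature Review}\label{Sec:lit}

Two lines of research bear on this paper. The first concerns dynamic inventory control with limited capital. \citet{Chao} solve the problem of a self-financing retailer with stationary demand. \citet{LuoShang} consider trade credit and deficit penalties; they prove that a state-dependent policy is optimal, and turn to a simplified model to obtain an implementable one. \citet{ChenRossi} combine a cash constraint with a fixed ordering cost, and give a partial characterization and a heuristic.

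The second line concerns risk aversion, which is relevant because an interest spread makes the value function concave in wealth. \citet{EGS} study the comparative statics of a risk-averse newsvendor under restrictions on the utility function. \citet{CSSS} obtain wealth-dependent base-stock policies in multi-period models. In our setting the role of the utility is played by a value function of two variables, whose curvature is not ours to choose. We therefore restrict the demand law, using the classical IFR property \citep{BP}.

The closest papers are \citet{Gong} and \citet{KMS}. The former allows the interest rate to increase with the loan. It shows that an equity-dependent base-stock policy is optimal, and describes that policy on four intervals of equity, in a stationary setting. (Our account of it relies on its abstract and on the discussion in \citealp{KMS}.) The latter allows non-stationary data and is the source of our model; we cite the numbering of its arXiv version. The use of net worth as a state variable, the concavity induction in Lemma \ref{Lem:class}, and the policy form in Theorem \ref{Thm:main}(i) come from these two papers. The quantile bound in Lemma \ref{Lem:basic} is the myopic upper bound of \citet[Proposition 3]{KMS}. We prove these facts again only because we need them without differentiability assumptions. To our knowledge, the slope bounds, the critical spread and the converse theorems are new.

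\section{Model Formulation}\label{Sec:model}

There are periods $n=1,\dots,N$, with independent demands $D_n\ge0$. Orders arrive at once and unmet demand is lost. Period $n$ has unit cost $c_n>0$, price $p_n$, and deposit and loan rates $0\le i_n\le\ell_n$. An unsold unit incurs a holding cost $h_n\ge0$ if $n<N$, and is salvaged at $s\in\bR$ if $n=N$. Write
\[
r_n^i=c_n(1+i_n),\qquad r_n^\ell=c_n(1+\ell_n),\qquad g_n=c_{n+1}-h_n\ \ (n<N),\qquad g_N=s .
\]
Thus $g_n$ is the net value of a leftover unit. We assume throughout that
\begin{equation}\label{Eq:A}
g_n<r_n^i\le r_n^\ell<p_n .
\end{equation}
The last inequality says that a unit bought on credit and sold is profitable. The first excludes buying merely to gain from a rise in cost; \citet{KMS} impose conditions of this type in their analysis of bounds. We allow demand laws with atoms, and periods with $i_n=\ell_n$.

Let $x\ge0$ be the stock and $y\in\bR$ the cash position in product units. The net worth is $\xi=x+y$ in product units and $w=c_n\xi$ in money. If the firm raises its stock to $z\ge x$, its bank balance is $\xi-z$. At the end of the period this balance is worth $K_n(\xi-z)$, where $K_n(y)=\min\{r_n^iy,\,r_n^\ell y\}$. The firm maximizes expected terminal wealth, so $W_{N+1}(x,w)=w$ and
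\begin{align}
G_n(z,\xi)&=\bE\,W_{n+1}\big((z-D_n)^+,\ p_nz-(p_n-g_n)(z-D_n)^++K_n(\xi-z)\big),\label{Eq:G}\\
W_n(x,w)&=\sup_{z\ge x}G_n(z,w/c_n).\label{Eq:W}
\end{align}
The value function of \citet{KMS} is $V_n(x,y)=W_n(x,c_n(x+y))$.

The \emph{compounded spread} after period $n$ is
\[
\kappa_n=\prod_{m=n+1}^N\frac{1+\ell_m}{1+i_m}-1 .
\]
For $\kappa\ge0$, let $\cW(\kappa)$ be the class of jointly concave functions $W:[0,\infty)\times\bR\to\bR$ that are nonincreasing in $x$ and whose difference quotients in $w$ all lie in $[\lambda,\lambda(1+\kappa)]$ for some $\lambda>0$.

\begin{lem}\label{Lem:class}
For every $n$, the function $G_n$ is concave and $W_{n+1}\in\cW(\kappa_n)$.
\end{lem}

A demand with distribution function $F$ is \emph{IFR} if $\Fb=1-F$ is log-concave on $\bR$. Uniform, exponential, Erlang and truncated normal demands are examples.

\section{The Single Period Problem with a Continuation Value}\label{Sec:single}

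Suppose that a single gross unit cost $r\in(g,p)$ applies to the whole bank balance, and drop the period index. Let $u=p-r>0$ and $o=r-g>0$ be the underage and overage costs. For $W\in\cW(\kappa)$ and $A\in\bR$, put
\begin{equation}\label{Eq:Gamma}
\Gamma(z,A)=\bE\,W\big((z-D)^+,\ A+uz-(u+o)(z-D)^+\big),\qquad z\ge0 .
\end{equation}
This is (\ref{Eq:G}) with $K(y)=ry$ and $A=r\xi$. Let $z^*(A)$ be the smallest maximizer of $\Gamma(\cdot,A)$, which exists by the next lemma.

\begin{lem}\label{Lem:basic}
The function $\Gamma(\cdot,A)$ is continuous and concave. It is nonincreasing on $[\bar z,\infty)$, where $\bar z=\min\{z:F(z)\ge u/(u+o)\}$. If the support of $D$ is an interval, the maximizer is unique.
\end{lem}

For $\kappa>0$ define
\begin{equation}\label{Eq:Delta}
\Delta(u,o,\kappa)=
\begin{cases}
o/\kappa+2\sqrt{uo/\kappa}, & \kappa\le u/o,\\[2pt]
o+(u+o)/\kappa, & \kappa\ge u/o,
\end{cases}
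\end{equation}
and set $\Delta(u,o,0)=\infty$. As $\kappa$ grows, $\Delta$ decreases continuously from $\infty$ to $o$.

\begin{thm}\label{Thm:single}
If $D$ is IFR and $W\in\cW(\kappa)$, then for all $A<A'$,
\[
-\frac1u\ \le\ \frac{z^*(A')-z^*(A)}{A'-A}\ \le\ \frac1{\Delta(u,o,\kappa)} .
\]
\end{thm}

The theorem needs no bound on the curvature of $W$ and no sign for its cross derivative. This is what allows us to apply it to $W_{n+1}$.

\section{Optimal Solution for the Multiple Period Problem}\label{Sec:multi}

Take $W=W_{n+1}$, $D=D_n$, $u=p_n-r$ and $o=r-g_n$ in (\ref{Eq:Gamma}). Define
\[
\alpha_n(\xi)=z^*(r\xi)\ \text{ for }r=r_n^\ell,\qquad\qquad \beta_n(\xi)=z^*(r\xi)\ \text{ for }r=r_n^i .
\]
Wherever they serve as the order-up-to level, these are the thresholds of \citet{KMS}. Put $\Delta_n(r)=\Delta(p_n-r,\,r-g_n,\,\kappa_n)$. The \emph{critical spread} is
\begin{equation}\label{Eq:kstar}
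\kappa_n^*=
\begin{cases}
\infty, & g_n\le0,\\[2pt]
(p_n-g_n)/g_n, & 0<g_n\le p_n-\sqrt{p_n(p_n-r_n^i)},\\[2pt]
(r_n^i-g_n)\big/\big(\sqrt{p_n}-\sqrt{p_n-r_n^i}\big)^2, & \text{otherwise.}
\end{cases}
\end{equation}

\begin{thm}[\textbf{Slopes and constant regime boundaries}]\label{Thm:main}
Let $D_n$ be IFR; the other demands are arbitrary.
\begin{enumerate}
\item[(i)] The unique optimal order in period $n$ is $(S_n(\xi)-x)^+$. The target $S_n(\xi)$ equals $\alpha_n(\xi)$ if $\xi<\alpha_n(\xi)$, equals $\beta_n(\xi)$ if $\xi>\beta_n(\xi)$, and equals $\xi$ otherwise.
\item[(ii)] For all $\xi<\xi'$,
\begin{equation}\label{Eq:slopes}
-\frac{r}{p_n-r}\ \le\ \frac{\alpha_n(\xi')-\alpha_n(\xi)}{\xi'-\xi}\ \le\ \frac{r}{\Delta_n(r)}\qquad\text{with } r=r_n^\ell .
\end{equation}
The same holds for $\beta_n$ with $r=r_n^i$. For every horizon, the upper bound is less than $r/(r-g_n)$.
\item[(iii)] The next net worth when the whole target is sold,
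\[
T_n(\xi)=p_nS_n(\xi)+K_n(\xi-S_n(\xi)),
\]
is nondecreasing in $\xi$. If $g_n\ge0$, so is the next net worth when nothing is sold,
\[
L_n(\xi)=g_nS_n(\xi)+K_n(\xi-S_n(\xi)).
\]
\item[(iv)] If $\kappa_n\le\kappa_n^*$, then $\xi-S_n(\xi)$ is nondecreasing. There are constants $0\le\hat\alpha_n\le\hat\beta_n$, independent of the state, such that $S_n(\xi)>\xi$ exactly when $\xi<\hat\alpha_n$, and $S_n(\xi)<\xi$ exactly when $\xi>\hat\beta_n$. Hence the optimal order is
\[
q_n^*(x,y)=
\begin{cases}
(\alpha_n(\xi)-x)^+, & \xi<\hat\alpha_n,\\
y^+, & \hat\alpha_n\le\xi\le\hat\beta_n,\\
(\beta_n(\xi)-x)^+, & \xi>\hat\beta_n .
\end{cases}
\]
\end{enumerate}
\end{thm}

\noindent\textbf{Remarks.}
\begin{enumerate}
\item In part (iv), $\hat\alpha_n$ is the smallest fixed point of $\alpha_n$ and $\hat\beta_n$ is the largest fixed point of $\beta_n$. The optimal bank balance $\min\{y,\xi-S_n(\xi)\}$ is nondecreasing in both $x$ and $y$, so more stock or more cash never leads to a larger loan.
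\item The later periods matter only through $W_{n+1}\in\cW(\kappa_n)$. For those periods, the first inequality of (\ref{Eq:A}) may be replaced by $g_m\le p_m$ together with finiteness of the value functions.
\end{enumerate}

\section{Sharpness of the Bounds}\label{Sec:sharp}

In this section the period of interest is the first. By its \emph{cost data} we mean $(p_1,c_1,c_2,h_1,i_1,\ell_1)$. Every system that we construct satisfies (\ref{Eq:A}) in all periods. The constructions rest on the following lemma, which shows that two or three later periods generate a large family of continuation values.

\begin{lem}\label{Lem:realize}
Fix the cost data and $X,\kappa>0$. Let $U:\bR\to\bR$ be concave, with $U'=1+\kappa$ on $(-\infty,w_-)$ and $U'=1$ on $(w_+,\infty)$ for some $w_-\le w_+$. For $v\in\bR$ put
\[
W^v(x,w)=U(w+vx)-\max\{v,(1+\kappa)v\}\,x .
\]
\begin{enumerate}
\item[(i)] Some system with $N=3$ and $\kappa_1=\kappa$ has $W_2=W^0+C$ on $[0,X]\times\bR$, for a constant $C$.
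\item[(ii)] For $v\ne0$, some sequence of systems with $N=4$ and $\kappa_1=\kappa$ has $W_2\to W^v+C$ uniformly on compact subsets of $[0,X]\times\bR$.
\end{enumerate}
\end{lem}

\subsection{The Slope Bounds and the Critical Spread}

\begin{thm}\label{Thm:sharp}
Fix any cost data and any $\kappa>0$. Consider the systems with these data, $N\le4$, $\kappa_1=\kappa$, and $D_1$ exponential with mean one.
\begin{enumerate}
\item[(i)] For each of $\alpha_1$ and $\beta_1$, the lower bound in Theorem \ref{Thm:main}(ii) is attained and the upper bound is approached arbitrarily closely. This happens at net worths where that threshold equals $S_1$.
\item[(ii)] If $\kappa>\kappa_1^*$, one of these systems has net worths $\xi<\xi'$ with $S_1(\xi)<\xi$ and $S_1(\xi')\ge\xi'$.
\end{enumerate}
\end{thm}

Thus, for given cost data, constant regime boundaries exist for every IFR demand and every continuation of spread $\kappa$ if and only if $\kappa\le\kappa_1^*$.

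\subsection{The Role of the Failure Rate}

\begin{thm}\label{Thm:IFR}
Let $F$ be a continuous demand distribution that is not IFR. There is a system with $N=4$ and $D_1\sim F$ in which $T_1$ is not nondecreasing and the lower bound in (\ref{Eq:slopes}) fails.
\end{thm}

\subsection{The Set of Optimal Targets}

When the spread is unrestricted, part (iii) of Theorem \ref{Thm:main} has a converse.

\begin{thm}\label{Thm:all}
Fix cost data with $g_1\ge0$, a compact interval $J$, and a function $S:J\to[0,\infty)$. The following are equivalent.
\begin{enumerate}
\item[(a)] Both $p_1S(\xi)+K_1(\xi-S(\xi))$ and $g_1S(\xi)+K_1(\xi-S(\xi))$ are nondecreasing on $J$.
\item[(b)] $S$ is a uniform limit on $J$ of optimal targets $S_1$ of systems with these cost data and IFR demand $D_1$.
\end{enumerate}
In (b) it suffices to use $N=3$ and exponential $D_1$, with the mean and the spread varying along the sequence.
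\end{thm}

\begin{cor}\label{Cor:many}
For any cost data with $g_1>0$, there are three-period systems with exponential $D_1$ in which a firm without stock alternates between borrowing and depositing arbitrarily many times as its net worth grows.
\end{cor}

\section{Numerical Studies}\label{Sec:num}

We use the stationary costs of \citet[\S7]{KMS}, in thousands: $p=2$, $c=1$, $h=0.5$, $s=0.6$, $i=1\%$ and $\ell=15\%$.

\subsection{Admissible Horizons}

For $n<N$ we have $g_n=0.5<2-\sqrt{1.98}$, so $\kappa_n^*=3$. Also $(1.15/1.01)^{10}<3.67$. Hence, for arbitrary non-stationary IFR demands, the regime boundaries are constants in every period whenever $N\le11$.

For uniform demands, Theorem \ref{Thm:BV} below applies with $\eta=1$. It requires $\kappa_n\le1.5/(\sqrt2-\sqrt{0.85})^2\approx6.19$. Since $(1.15/1.01)^{15}<7.02$, this holds whenever $N\le16$, which covers all the uniform-demand instances of \citet{KMS}.

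\subsection{A Disconnected Borrowing Region}

Let $N=2$, and let each demand equal $4$ with probability $0.55$ and $10$ otherwise. In the last period both critical fractiles, $0.85/1.4$ and $0.99/1.4$, exceed $0.55$, so the target is $10$. For $x\le10$ it follows that $W_2(x,w)=U(w)$, where $U$ has slope $1.15$ below $10$ and $1.01$ above $10$.

For $4<\xi<10$, the right derivative of $G_1(\cdot,\xi)$ at $z=\xi$ is
\[
0.45\cdot0.85\;U'_+(2\xi)-0.55\cdot0.65\;U'_-(6+\xi/2)=
\begin{cases}
\phantom{-}0.02875, & 4<\xi<5,\\
-0.0248, & 5\le\xi\le8,\\
\phantom{-}0.02525, & 8<\xi<10 .
\end{cases}
\]
A firm without stock therefore borrows on $(4,5)$ and on $(8,10)$, but not on $[5,8]$. This happens although $\kappa_1<0.14$ is far below $\kappa_1^*$. The derivatives at $\xi=4.5$, $6.5$ and $9$ are unchanged if each atom is spread uniformly over a centered interval of length $0.2$. So the existence of a density does not suffice for Theorem \ref{Thm:main}(iv).

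\section{Model Extensions}\label{Sec:ext}

\subsection{Densities of Bounded Variation}

Suppose that $D_n$ has interval support and a right-continuous density $f$ of locally bounded variation on $\bR$. Let $f^\uparrow(z)$ be the positive variation of $f$ on $(-\infty,z]$. Let $\bar z_n$ be the quantile of Lemma \ref{Lem:basic} for $r=r_n^i$.

\begin{thm}\label{Thm:BV}
For such a demand, suppose that $f^\uparrow\le\eta f$ on $[0,\bar z_n)$ and that $\kappa_n>0$. Put $k_n=(p_n-g_n)/(\eta\kappa_n)$. Then Theorem \ref{Thm:main}(i) holds. With $u=p_n-r$, the difference quotients of $\alpha_n$ (for $r=r_n^\ell$) and of $\beta_n$ (for $r=r_n^i$) lie between
\[
-\frac{r}{u-\big((\sqrt u-\sqrt{k_n})^+\big)^2}\qquad\text{and}\qquad\frac{r}{k_n+2\sqrt{uk_n}} .
\]
The conclusions of Theorem \ref{Thm:main}(iv) hold if $k_n\ge\big(\sqrt{p_n}-\sqrt{p_n-r_n^\ell}\big)^2$.
\end{thm}

Every bounded unimodal density, such as the lognormal, is covered, with $\eta=\sup_{z\le\bar z_n}f(z)/f(\bar z_n)$. We do not claim that the constants of Theorem \ref{Thm:BV} are sharp.

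\subsection{Concave Financing Schedules}

The marginal loan rate may rise with the size of the loan, as in \citet{Gong}. The same critical spread then applies, provided that the marginal rates are bounded.

\begin{thm}\label{Thm:concave}
Let each $K_m$ be any concave function with $K_m(0)=0$ and slopes in $[r_m^i,r_m^\ell]$. If $D_n$ is IFR and $\kappa_n\le\kappa_n^*$, then $G_n(\cdot,\xi)$ has a unique maximizer $S_n(\xi)$ on $[0,\infty)$. The function $\xi-S_n(\xi)$ is continuous and nondecreasing, and its zero set is a nonempty compact interval $[\hat\alpha_n,\hat\beta_n]$.
\end{thm}

\section{Concluding Remarks}\label{Sec:concl}

Under IFR demand and condition (\ref{Eq:A}), we have found the exact range of slopes of the two ordering thresholds. We have also found the exact spread up to which the financing regimes are guaranteed to be separated by two constants.

Our sharpness results allow arbitrary costs and demands in the later periods. If costs are stationary and all demands are IFR, a larger spread may be admissible, and we have not determined it. Integer-valued demand, backorders and fixed ordering costs are also outside the scope of our slope bounds.

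\section{Appendix}

\noindent\textbf{Proof of Lemma \ref{Lem:class}.}
We show by backward induction that $W_n$ is finite, concave and nonincreasing in $x$, with difference quotients in $w$ between $\prod_{m\ge n}(1+i_m)$ and $\prod_{m\ge n}(1+\ell_m)$. This is clear for $W_{N+1}$. Assume it for $W_{n+1}$.

In (\ref{Eq:G}), the first argument of $W_{n+1}$ is convex in $(z,\xi)$, and the second is concave because $p_n\ge g_n$. Since $W_{n+1}$ is concave, nonincreasing in its first argument and increasing in its second, $G_n$ is concave. If $r$ is a supergradient of $K_n$ at $0$, then $G_n(z,\xi)\le\Gamma(z,r\xi)$. So $W_n$ is finite by Lemma \ref{Lem:basic}, whose proof does not use the present lemma. Maximization over the convex set $\{z\ge x\}$ makes $W_n$ concave and nonincreasing in $x$. Finally, raising $w$ by $\delta>0$ raises $K_n(w/c_n-z)$ by an amount in $[(1+i_n)\delta,(1+\ell_n)\delta]$, and leaves the feasible set unchanged. This gives the bounds on the difference quotients.\hfill$\square$

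\bigskip
\noindent\textbf{Proof of Lemma \ref{Lem:basic}.}
Scale $W$ so that $\lambda=1$. The function $W$ is uniformly Lipschitz in $w$. Being concave and nonincreasing in $x$, it is continuous in $x$, including at $x=0$. Hence $W$ and $\Gamma$ are continuous. Concavity of $\Gamma$ follows from the composition argument just used for $G_n$.

\emph{Smoothing.} Let $W^\epsilon(x,w)=\bE\,W(x+\epsilon Z_1,w+\epsilon Z_2)$, where $(Z_1,Z_2)$ has a smooth density supported in $[1,2]^2$. Then $W^\epsilon$ is smooth, belongs to $\cW(\kappa)$ with $\lambda=1$, and converges to $W$ uniformly on compact sets. The corresponding objectives converge to $\Gamma$ in the same sense.

\emph{Notation for smooth $W$.} Put $\Psi(t,T)=W(t,T-(u+o)t)$, a concave function. Then $\Gamma(z,A)=\bE\,\Psi((z-D)^+,A+uz)$. For fixed $(z,T)$ and a demand value $\sigma\in[0,z]$, evaluate derivatives of $\Psi$ at $(z-\sigma,T)$ and set
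\[
a(\sigma)=\Psi_T,\qquad b(\sigma)=-\Psi_t-(u+o)\Psi_T,\qquad m(\sigma)=-\Psi_t-u\Psi_T .
\]
Since $a=W_w$ and $b=-W_x$,
\begin{equation}\label{Eq:ab}
1\le a\le1+\kappa,\qquad b\ge0,\qquad m=oa+b .
\end{equation}
The right derivative of $\Gamma(\cdot,A)$ at $z$ is $M(z,A+uz)$, where
\begin{equation}\label{Eq:M}
M(z,T)=u\Psi_T(0,T)\Fb(z)-\int_{[0,z]}m\,dF .
\end{equation}

\emph{The quantile bound.} By (\ref{Eq:ab}) and the concavity of $\Psi$ in $t$,
\[
m(\sigma)\ge-\frac{o}{u+o}\Psi_t(z-\sigma,T)\ge-\frac{o}{u+o}\Psi_t(0,T)\ge o\Psi_T(0,T).
\]
Thus $M\le\Psi_T(0,T)\,[u\Fb(z)-oF(z)]\le0$ for $z\ge\bar z$. Monotonicity on $[\bar z,\infty)$ passes to the limit $\epsilon\to0$.

\emph{Uniqueness.} For $D=\sigma$, the integrand in (\ref{Eq:Gamma}) is concave in $z$, strictly increasing on $[0,\sigma]$ and strictly decreasing on $[\sigma,\infty)$. So every maximizer lies in the support interval. If $z_1<z_2$ were both maximizers, then $D\in(z_1,z_2)$ with positive probability. On that event the integrand is not affine on $[z_1,z_2]$, so the midpoint would be strictly better.\hfill$\square$

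\bigskip
\noindent\textbf{Proof of Theorem \ref{Thm:single}.}
If $\kappa=0$, then $W(x,w)=\lambda w+W(x,0)$ and $z^*$ is constant. It is also constant if $D=0$ almost surely. Exclude these cases and let $\omega=\sup\{z:\Fb(z)>0\}$. On $(-\infty,\omega)$ the convex function $-\log\Fb$ has a nondecreasing right derivative $\theta$, which vanishes on $(-\infty,0)$. There $D$ has density $f=\theta\Fb$. In particular its support is an interval.

The maximizer is therefore unique, and the maximizers for $W^\epsilon$, which lie in $[0,\bar z]$, converge to it. So we may assume that $W$ is smooth, and use the notation of the previous proof.

Call $\tau\ge0$ \emph{admissible} if $M(z,T)\le0$ implies $M(z+t,T+\tau t)\le0$ for all $t\ge0$. By concavity, $z^*(A)\le z$ if and only if $M(z,A+uz)\le0$. Hence an admissible $\tau$ gives
\begin{equation}\label{Eq:adm}
z^*\big(A+(\tau-u)t\big)\le z^*(A)+t\qquad(t\ge0).
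\end{equation}
The theorem follows once $\tau=0$ and $\tau=u+\Delta$ are shown to be admissible. Since $M\le0$ for $z\ge\omega\ge\bar z$, it suffices to show that $M(z,T)/\Fb(z)$ is nonincreasing in the direction $(1,\tau)$ on $0\le z<\omega$.

\medskip
\textbf{Step 1: the direction $\tau=0$.} From (\ref{Eq:M}),
\[
\frac{M(z,T)}{\Fb(z)}=u\Psi_T(0,T)-\int_0^z(-\Psi_t-u\Psi_T)(t,T)\;\theta(z-t)\exp\Big(\int_{z-t}^z\theta\Big)\,dt .
\]
The first factor of the integrand is nonnegative and does not depend on $z$. The other two are nonnegative and nondecreasing in $z$. So the ratio is nonincreasing in $z$.

\medskip
\textbf{Step 2: a differential inequality.} Let $\tau\ge0$. Along a line with direction $(1,\tau)$, $M$ is locally Lipschitz, because $f$ is locally bounded. At almost every point its derivative is
\[
\dot M=u\tau\Psi_{TT}(0,T)\Fb(z)-[ua(z)+m(z)]f(z)+\int_0^zQ\,f\,d\sigma,
\]
where $Q=\Psi_{tt}+(u+\tau)\Psi_{tT}+u\tau\Psi_{TT}$ is evaluated at $(z-\sigma,T)$. The first term is nonpositive. For $j\in[0,1]$ put
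\begin{equation}\label{Eq:k}
k=u+\tau-2\sqrt{(1-j)u\tau}-j(u+o),\qquad\psi=ka-jb .
\end{equation}
The Hessian of $\Psi$ is nonpositive on the vector $(\sqrt{1-j},\sqrt{u\tau})$. Subtracting this quadratic form from $Q$ gives
\[
Q\le j\Psi_{tt}+\big(k+j(u+o)\big)\Psi_{tT}=-\psi'(\sigma).
\]
Integration by parts now yields
\begin{equation}\label{Eq:key}
\dot M\le-[ua(z)+m(z)+\psi(z)]f(z)+\int_{[0,z]}\psi\,df .
\end{equation}
Here the measure $df$ includes the jump of $f$ at $0$. This step uses only that $f$ is right-continuous and of locally bounded variation.

\medskip
\textbf{Step 3: the direction $\tau=u+\Delta$.} If $\kappa\le u/o$, then $\tau=(\sqrt u+\sqrt{o/\kappa})^2$, and we take $j=0$. If $\kappa>u/o$, then $\tau=(u+o)(1+1/\kappa)$, and we take $j=(o-u/\kappa)/(u+o)\in(0,1)$, for which $\sqrt{(1-j)u\tau}=u(1+1/\kappa)$. In both cases (\ref{Eq:k}) gives $k=o/\kappa$.

We have $df=\Fb\,d\theta-\theta f\,d\sigma$ and $\theta(z)M=ua(z)f(z)-\theta(z)\int_0^zmf\,d\sigma$. Substituting in (\ref{Eq:key}),
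\[
\dot M+\theta(z)M\le-[m(z)+\psi(z)]f(z)+\int_{[0,z]}\psi\Fb\,d\theta-\int_0^z[\theta(\sigma)\psi+\theta(z)m]f\,d\sigma .
\]
By (\ref{Eq:ab}) and $\theta(\sigma)\le\theta(z)$,
\begin{gather*}
m+\psi=(o+k)a+(1-j)b\ge o+k,\qquad\qquad \psi\le k(1+\kappa)=o+k,\\
\theta(\sigma)\psi+\theta(z)m=[k\theta(\sigma)+o\theta(z)]\,a+[\theta(z)-j\theta(\sigma)]\,b\ge k\theta(\sigma)+o\theta(z).
\end{gather*}
Since $\int_{[0,z]}\Fb\,d\theta-\int_0^z\theta f\,d\sigma=f(z)$, the terms containing $k$ cancel. What remains is
\[
\dot M+\theta(z)M\le o\Big[\int_{[0,z]}\Fb\,d\theta-f(z)-\theta(z)F(z)\Big]=o\Big[\int_{[0,z]}\Fb\,d\theta-\theta(z)\Big]\le0 .
\]
The left side equals $\Fb(z)$ times the derivative of $M/\Fb$ along the line, which completes the proof.\hfill$\square$

\bigskip
\noindent\textbf{Proof of Theorem \ref{Thm:main}.}
We drop the index $n$.

(i) The uniqueness argument of Lemma \ref{Lem:basic} applies unchanged to $G(\cdot,\xi)$. This function is the minimum of the two single-rate objectives. It equals the deposit-rate objective for $z\le\xi$ and the loan-rate objective for $z\ge\xi$. Hence $\alpha(\xi)$ maximizes it if $\alpha(\xi)>\xi$, and $\beta(\xi)$ maximizes it if $\beta(\xi)<\xi$. By uniqueness these two cases exclude each other. In the remaining case, $G(\cdot,\xi)$ is nondecreasing up to $\xi$ and nonincreasing afterwards. By concavity, the unique maximizer over $z\ge x$ is $\max\{x,S(\xi)\}$. We record that
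\begin{equation}\label{Eq:balance}
\xi-S(\xi)=(\xi-\beta(\xi))^+-(\alpha(\xi)-\xi)^+ .
\end{equation}

(ii) Apply Lemma \ref{Lem:class} and Theorem \ref{Thm:single} with $A=r\xi$, and recall that $\Delta>o$.

(iii) By (ii) and (\ref{Eq:balance}), the functions $S$, $T$ and $L$ are Lipschitz. On each of the open sets $\{S>\xi\}$ and $\{S<\xi\}$ we have $T=r\xi+(p-r)S$ and $L=r\xi-(r-g)S$, with the corresponding $r$. By (ii), both have nonnegative derivatives almost everywhere there. On $\{S=\xi\}$ we have $T=p\xi$ and $L=g\xi$, so $T'=p$ and $L'=g$ almost everywhere on that set. This proves (iii).

(iv) We claim that
\begin{equation}\label{Eq:equiv}
\kappa\le\kappa^*\iff r^i\le\Delta(r^i)\iff r\le\Delta(r)\ \text{ for all }r\in[r^i,p).
\end{equation}
All three statements hold if $\kappa=0$ or $g\le0$. Otherwise, for $r=r^i$ we have $r>o$, so the equation $\Delta(u,o,\kappa)=r$ has a unique root in $\kappa$. This root is at least $u/o$ exactly when $r\le2o+o^2/u$, that is, when $up\le(p-g)^2$. In that case the second line of (\ref{Eq:Delta}) gives the root $(p-g)/g$. In the other case the first line gives $\sqrt u+\sqrt{o/\kappa}=\sqrt p$. So the root is $\kappa^*$, which proves the first equivalence.

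For the second, we check that the continuous function $\Delta(r)-r$ is nondecreasing. Where $\kappa\ge u/o$, it equals the constant $(p-g)/\kappa-g$. Where $\kappa<u/o$, we have $\Delta'(r)=\zeta+(1-1/\zeta)/\kappa>1$, with $\zeta=\sqrt{u/(\kappa o)}>1$. This proves (\ref{Eq:equiv}).

By (\ref{Eq:equiv}) and (ii), both $\xi-\alpha(\xi)$ and $\xi-\beta(\xi)$ are nondecreasing. By (\ref{Eq:balance}), so is $\xi-S(\xi)$. This function is continuous, and $S$ is nonnegative and bounded by Lemma \ref{Lem:basic}. Its zero set is therefore a nonempty compact interval $[\hat\alpha,\hat\beta]\subset[0,\infty)$. The formula for $q^*$ follows from (i).\hfill$\square$

\bigskip
\noindent\textbf{Proof of Lemma \ref{Lem:realize}.}
All later periods have unit cost $c=c_2$. All their interest rates are zero, except that $\ell_N=\kappa$.

(i) Choose $I>0$ so that $t_\pm=(w_\pm+I)/c>0$. In period $N$ let $s=0$, $p_N=2c(1+\kappa)$ and
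\[
\Fb_N(t)=
\begin{cases}
1, & t<t_-,\\
c\,U'_+(ct-I)/p_N, & t_-\le t<t_+,\\
0, & t\ge t_+ .
\end{cases}
\]
The objective is $p_N\int_0^z\Fb_N+K_N(w/c-z)$. Since $c\le p_N\Fb_N\le c(1+\kappa)$ on $[t_-,t_+)$, it is maximized at the projection of $w/c$ onto $[t_-,t_+]$. The resulting value has derivative $U'(w-I)$ for almost all $w$. Hence $W_N(x,w)\le W_N(0,w)=U(w-I)+C$.

In period $N-1$ let the demand be the constant $X$, the price $c+I/X$, and the holding cost $c$. The next net worth is at most $w+I$. The choice $z=X$ attains this bound and leaves no stock. So $W_{N-1}(x,w)=U(w)+C$ for $x\le X$.

(ii) Put one more period before these two. Its demand is $X$ with probability $\pi\in(0,1)$ and $0$ otherwise. Its price is $c+\mu$ and its holding cost is $h$, where $\pi\mu=(1-\pi)h>0$. For $z\le X$ its objective is
\[
\pi U(w+\mu z)+(1-\pi)U(w-hz)+C .
\]
By Jensen's inequality this is largest at $z=0$. By concavity, the objective is then nonincreasing on all of $[0,\infty)$. So for $x\le X$, $W_2(x,w)$ is the displayed expression at $z=x$.

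Note that $U(w)-\min\{w,(1+\kappa)w\}$ is bounded. If $v<0$, take $h=-v$ and let $\pi\to0$; then $\pi U(w+\mu x)\to-vx$. If $v>0$, take $\mu=v$ and let $\pi\to1$; then $(1-\pi)U(w-hx)\to-(1+\kappa)vx$. Both limits are uniform on compact sets.\hfill$\square$

\bigskip
In the next three proofs we compute with $W^v$ in place of $W_2$, taking $X$ larger than all stock levels involved. By Lemma \ref{Lem:realize}, the true first-period objectives equal, or converge uniformly to, the computed ones on $[0,X]$, up to a constant. They are concave on $[0,\infty)$. Hence a nonzero derivative of the computed objective at a point of $(0,X)$ eventually places the true maximizers strictly on the corresponding side of that point. Likewise, the true maximizers converge to the computed one when the latter is unique and less than $X$.

\bigskip
\noindent\textbf{Proof of Theorem \ref{Thm:sharp}.}
Let $r$ be either rate, and let $U(w)=w+\kappa\min\{0,w-w_0\}$. Changing $w_0$ translates the function $z^*(\cdot)$ horizontally. We can thus place the net worths $\xi=A/r$ found below in $(-\infty,0)$, where $S_1=\alpha_1$, or far to the right, where $S_1=\beta_1$.

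(i) Take $v=0$. At a point with $A+uz=w_0$ and $z>0$, the left and right derivatives of $\Gamma$ in $z$ are
\[
(1+\kappa)[u\Fb(z)-oF(z)]\qquad\text{and}\qquad u\Fb(z)-(1+\kappa)oF(z).
\]
For all $z$ slightly below $\bar z$, the first is positive and the second is negative. So $z^*(A)=(w_0-A)/u$ on an interval, and the lower bound is attained.

For the upper bound put $\rho=\max\{o,\sqrt{uo/\kappa}\}$ and $v=o-\rho\le0$. Then $W^v(x,w)=w+\kappa\min\{0,w+vx-w_0\}$ belongs to $\cW(\kappa)$. Suppose that $0<\delta<z$ and $A=w_0+\rho z-(u+\rho)\delta$. At the next state, $w+vx-w_0=(u+\rho)(\min\{z,D\}-\delta)$, which is negative exactly when $D<\delta$. Therefore
\[
\Gamma_z(z,A)=(u+o)e^{-z}-o-\kappa\rho(1-e^{-\delta}).
\]
For small $\delta>0$ it follows that $z^*(A(\delta))=z(\delta)$, where
\[
z(\delta)=\log\frac{u+o}{o+\kappa\rho(1-e^{-\delta})},\qquad A(\delta)=w_0+\rho z(\delta)-(u+\rho)\delta .
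\]
Since $z'(0)=-\kappa\rho/o$, we get
\[
\frac{A'(0)}{z'(0)}=\rho+\frac{o(u+\rho)}{\kappa\rho}=\Delta(u,o,\kappa).
\]
Two small values of $\delta$ thus give a difference quotient of $z^*$ arbitrarily close to $1/\Delta$.

(ii) Take $r=r_1^i$. By (\ref{Eq:equiv}), $r/\Delta>1$. The preceding construction gives $\xi<\xi'$ with $\beta_1(\xi)-\xi<\beta_1(\xi')-\xi'$. Changing $w_0$, and translating $\xi$ and $\xi'$ with it, shifts both sides by the same arbitrary amount. So we can arrange that $\beta_1(\xi)<\xi$ and $\beta_1(\xi')>\xi'$. These strict inequalities persist in an approximating system, and Theorem \ref{Thm:main}(i) gives the claim.\hfill$\square$

\bigskip
\noindent\textbf{Proof of Theorem \ref{Thm:IFR}.}
The continuous function $-\log\Fb$ is not midpoint convex on the interval where it is finite. So there are $\delta>0$, $z_1$ and $z_2=z_1+\delta$, with $\Fb(z_2)>0$, such that the ratios $R_j=\Fb(z_j-\delta)/\Fb(z_j)$ satisfy $R_1>R_2\ge1$. In particular $z_1>0$. Choose $\kappa$ with $R_2<1+2/\kappa<R_1$.

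Let $c_1=c_2=1$, $i_1=\ell_1=0$, $p_1=3$ and $h_1=o>0$. Then $r=1$, $u=2$ and $S_1=\alpha_1=\beta_1$. Use $U(w)=w+\kappa\min\{0,w\}$ and $v=1$. Put $T=(1+o)\delta$ and $\xi_j=T-2z_j$.

At $(z,\xi)=(z_j,\xi_j)$ the next state satisfies $w+x=(1+o)(\delta-x)$. The derivative $W^1_x-oW^1_w$ thus equals $-(o+\kappa)$ if the leftover $x$ is below $\delta$, and $-(1+\kappa)o$ if it is above $\delta$. Hence
\[
\Gamma_z(z_j,\xi_j)=\Fb(z_j)\big[2-(o+\kappa)(R_j-1)\big]-(1+\kappa)\,o\,F(z_j-\delta).
\]
For small $o$ this is negative for $j=1$ and positive for $j=2$. An approximating system therefore has $S_1(\xi_1)<z_1$ and $S_1(\xi_2)>z_2$. Since $T_1(\xi)=\xi+2S_1(\xi)$, we get $T_1(\xi_1)<T<T_1(\xi_2)$, although $\xi_2<\xi_1$. Equivalently, a difference quotient of $\alpha_1$ is below $-1/2=-r/u$.\hfill$\square$

\bigskip
\noindent\textbf{Proof of Theorem \ref{Thm:all}.}
Theorem \ref{Thm:main}(iii) shows that (b) implies (a). Assume (a), drop the period index, and write $J=[\xi_0,\xi_1]$. Put
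\[
T(z,\xi)=pz+K(\xi-z),\qquad L(z,\xi)=gz+K(\xi-z),\qquad\mu=\min\{p-r^\ell,\,r^i-g\}>0 .
\]
In $z$, the slopes of $T$ are at least $\mu$ and those of $L$ are at most $-\mu$. In $\xi$, both have slopes at most $r^\ell$. So (a) implies $|S(\xi')-S(\xi)|\le r^\ell|\xi'-\xi|/\mu$, and $S$ is continuous.

\medskip
\textbf{Step 1: a scale for wealth.} For $\epsilon>0$ let
\[
T^\epsilon(\xi)=T(S(\xi),\xi)+\epsilon(1+\xi-\xi_0),\qquad L^\epsilon(\xi)=L(S(\xi),\xi)+\epsilon(\xi-\xi_0).
\]
Both are continuous and strictly increasing, and $T^\epsilon\ge L^\epsilon+\epsilon$. Extend $H=T^\epsilon\circ(L^\epsilon)^{-1}$ with slope one to an increasing homeomorphism of $\bR$. Then $H(w)\ge w+\epsilon$ for all $w$.

We use the standard construction for Abel's equation \citep{Kuczma}. Let $\chi$ map $[0,H(0)]$ linearly onto $[0,1]$, and extend it by $\chi(H(w))=\chi(w)+1$. The forward and backward iterates of $H$ tend to $\pm\infty$, so $\chi$ is defined, continuous and strictly increasing on $\bR$. It satisfies $\chi(T^\epsilon)-\chi(L^\epsilon)=1$ on $J$.

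Let $\epsilon'=\epsilon(2+\xi_1-\xi_0)/\mu$ and $z^\pm=S(\xi)\pm\epsilon'$. At $z^+$ we have $T>T^\epsilon$ and $L<L^\epsilon$. At $z^-$ both inequalities are reversed. Put
\[
E(z,\xi,\sigma)=\chi(T(z,\xi))-\chi\big(L(z,\xi)+(p-g)\sigma\big)-1 .
\]
By compactness there are $\delta>0$ and $\sigma_0\in(0,\epsilon')$ such that, for all $\xi\in J$,
\begin{equation}\label{Eq:E}
E(z^+,\xi,\sigma)\ge\delta\quad(0\le\sigma\le\sigma_0),\qquad\qquad E(z^-,\xi,\sigma)\le-\delta\quad(\sigma\ge0).
\end{equation}

\medskip
\textbf{Step 2: the system.} Take $X>\max_JS+\epsilon'$. Choose $[w_-,w_+]$ to contain all values of $T$ and $L$ on $[0,X]\times J$. For $\nu>0$ let $U'(w)=\exp\{\nu(\chi(w_+)-\chi(w))\}$ on $[w_-,w_+]$, extended continuously by constants. Apply Lemma \ref{Lem:realize}(i) with $1+\kappa=U'(w_-)$. Let $D_1$ be exponential with rate $\theta=e^{-\nu}$.

For $0\le z<X$, the right derivative of $G_1(\cdot,\xi)$ at $z$, divided by $U'(T(z,\xi))$, equals
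\[
(p-r)e^{-\theta z}-(r-g)\int_0^ze^{\nu E(z,\xi,\sigma)}e^{-\theta\sigma}\,d\sigma
\]
for some $r\in\{r^i,r^\ell\}$. Let $\nu\to\infty$. By (\ref{Eq:E}), uniformly in $\xi$, the integral tends to $\infty$ at $z^+$, and tends to $0$ at $z^-$ whenever $z^-\ge0$. For large $\nu$, concavity therefore gives $|S_1-S|\le\epsilon'$ on $J$. Since $\epsilon$ is arbitrary, (b) follows.\hfill$\square$

\bigskip
\noindent\textbf{Proof of Corollary \ref{Cor:many}.}
Let $\epsilon=g_1/r_1^\ell\in(0,1)$, and let $S(\xi)=\xi+\epsilon\sin\xi$ on $J=[0,\xi_1]$. Almost everywhere, the two functions in (a) have derivatives $p_1+(p_1-r)\epsilon\cos\xi>0$ and $g_1-(r-g_1)\epsilon\cos\xi>0$, with $r\in\{r_1^i,r_1^\ell\}$. By Theorem \ref{Thm:all}, some target $S_1$ lies within $\epsilon/2$ of $S$ on $J$. Then $S_1(\xi)-\xi$ alternates in sign at the successive extrema of the sine in $J$, and $\xi_1$ is arbitrary.\hfill$\square$

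\bigskip
\noindent\textbf{Proof of Theorem \ref{Thm:BV}.}
Theorem \ref{Thm:main}(i) and the reduction to smooth $W$ need only an interval support. Take $j=0$ in (\ref{Eq:k}), so that $k=(\sqrt u-\sqrt\tau)^2$ and $\psi=ka$. By (\ref{Eq:ab}), $\int_{[0,z]}a\,df\le f(z)+\kappa_nf^\uparrow(z)$. Thus (\ref{Eq:key}) gives
\[
\dot M\le-(u+o)f(z)+k\kappa_nf^\uparrow(z).
\]
If $k\le k_n$, this is nonpositive for $z<\bar z_n$. For $z\ge\bar z_n$ we already know that $M\le0$ at either rate. So every $\tau\ge0$ with $|\sqrt\tau-\sqrt u|\le\sqrt{k_n}$ is admissible. The two extreme values of $\tau$ in (\ref{Eq:adm}) give the slope bounds.

The upper bound is at most one exactly when $\sqrt{k_n}\ge\sqrt{p_n}-\sqrt{p_n-r}$. If this holds for $r_n^\ell$, it also holds for $r_n^i$. The last paragraph of the proof of Theorem \ref{Thm:main} then applies.\hfill$\square$

\bigskip
\noindent\textbf{Proof of Theorem \ref{Thm:concave}.}
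The proof of Lemma \ref{Lem:class} and the uniqueness argument of Lemma \ref{Lem:basic} apply without change. Fix $z\ge0$ and $\xi$, put $y=\xi-z$, and let $r$ be the left derivative of $K_n$ at $y$. Since $W_{n+1}$ is Lipschitz in $w$, the right derivative of $G_n(\cdot,\xi)$ at $z$ equals that of the rate-$r$ objective $\Gamma(\cdot,A)$, where $A=K_n(y)+rz$. By Lemma \ref{Lem:basic}, this derivative is nonpositive for $z\ge\bar z_n$. So $S_n$ exists and is bounded, and it is continuous by uniqueness. Moreover,
\[
S_n(\xi)\le z\iff z^*(A)\le z .
\]

Take $z=S_n(\xi)$, and replace $(z,\xi)$ by $(z+t,\xi+t)$ with $t>0$. This keeps $y$ and $r$ fixed and raises $A$ by $rt$. By Theorem \ref{Thm:single} and (\ref{Eq:equiv}), $z^*(A+rt)\le z^*(A)+t\le z+t$. Hence $S_n(\xi+t)\le S_n(\xi)+t$, so $\xi-S_n(\xi)$ is nondecreasing. It tends to $\pm\infty$ as $\xi\to\pm\infty$, so its zero set is a nonempty compact interval.\hfill$\square$

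\end{document}
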